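# Exact Contraction Exponents and Partial Spatial Adaptation for Bayesian Conditional Densities Based on Orthogonal Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bayesian model in which a conditional density is a squared Legendre series divided by its integral over the response. The terms are ordered by degree, their number is geometric, and the coefficients are independent standard normal. We assume a bounded true conditional density and a covariate density bounded away from zero and infinity.

With one covariate, we find the exponent of Hellinger contraction at every such truth. The prior behaves like a free-knot spline prior in which each knot is charged for its distance from the Chebyshev grid.

With $d$ covariates, suppose the root density has Besov regularity $B^s_{p,\infty}$ in the covariates, with $1\le p\le2$ and $s\ge d/p$, and regularity $s$ in the response. The exact worst-case exponent is $s_*/(2s_*+d+1)$, where $s_*=s-\frac{d^2}{d+1}(\frac1p-\frac12)$. The normalizing integral thus recovers exactly the fraction $1/(d+1)$ of the smoothness lost by linear approximation. For $p<2$ the posterior is not minimax, but it is faster by a power of $n$ than its identified counterpart and, under uniform covariates, than its joint-density counterpart.

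**JEL Classification:** C11, C14

**Keywords:** Bayesian nonparametrics, orthogonal polynomials, spatial adaptation, rational approximation

## 1 Introduction

The distribution of an economic outcome often changes slowly over most of the covariate space and rapidly in a few places, such as near eligibility thresholds. Those places are usually unknown. An estimator of the conditional density should therefore be able to concentrate its resolution where it is needed.

Norets and Petterson (2024) propose a Bayesian estimator based on a squared orthogonal polynomial series, normalized over the response as in Gallant and Tauchen (1989). They give two motivations: polynomials can accommodate unknown smoothness, and a prior placed directly on the conditional density avoids fitting the covariate distribution (Wade et al. 2014). Their analysis follows Shen and Ghosal (2015) and bounds the conditional distance by a joint one, so it cannot detect any gain from normalizing separately at each covariate value.

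Norets and Petterson (2026) obtain adaptive minimax rates without logarithmic factors over Sobolev-type classes of positive densities. They identify the coefficients by removing the terms that depend only on the covariates, and they remark that the unrestricted model produces rational functions of the covariates. Luo and Luo (2026) study univariate polynomial priors, and Norets and Pati (2017) give adaptive rates for conditional mixtures. These rates are indexed by a global order of smoothness.

When smoothness is spatially inhomogeneous, linear methods lose a power of $n$ (Donoho and Johnstone 1998). In regression-type models, Gaussian priors share this limitation (Agapiou and Wang 2024), and common hierarchical Gaussian priors are not spatially adaptive (Ročková and Rousseau 2024). Known remedies use sparsity or heavier tails in a localized basis (Agapiou and Savva 2024; Agapiou and Castillo 2024). Identically distributed normal coefficients on global polynomials would seem to offer no spatial adaptation.

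We show that the normalization does produce spatial adaptation, and we determine how much. The series can be exponentially small in a region without making the conditional density small there. In such a region the density can vary much faster than the degree suggests. These regions have low prior probability, and we match upper and lower bounds on their cost. Theorem 1 gives the contraction exponent at every bounded truth with one covariate. Theorem 2 gives the exponent over Besov classes in every dimension. Theorem 3 shows that identification and joint modeling both forfeit the gain. All rates are determined up to factors $n^{o(1)}$.

Several ideas come from earlier work. The power of rational approximation goes back to Newman (1964). See Petrushev and Popov (1987) for its relation to free-knot splines and DeVore and Yu (1986) for several variables. Overcrowding of zeros of Gaussian functions is studied by Krishnapur (2006) and Priya (2020), and we borrow from that literature the principle that many zeros force a function to be small. Castillo (2008) derives posterior lower bounds from prior mass. Our contribution is to compute the prior cost of rational approximation and the exponents that follow.

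Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The Appendix collects facts about polynomials, labeled (P1)–(P5), and two lemmas.

## 2 Theoretical Results

### 2.1 Notation

Let $\mathcal Y=[-1,1]$ and $\mathcal X=[-1,1]^d$, with $d\ge1$. We write $\|\cdot\|_Y$ and $\|\cdot\|$ for the Lebesgue $L^2$ norms on $\mathcal Y$ and $\mathcal Y\times\mathcal X$. Functions of $(y,x)$ are also viewed as $L^2(\mathcal Y)$-valued functions of $x$. The orthonormal Legendre polynomials on $\mathcal Y$ are $\varphi_0,\varphi_1,\dots$, and $\pi_K$ is the projection on degree at most $K$ in $y$.

Write $x=\cos\theta$ coordinatewise, with $\theta\in[0,\pi]^d$. The *angular distance* between $x$ and $x'$ is $|\theta-\theta'|_\infty$, which is at most $C|x-x'|^{1/2}$. Its closed balls are denoted $B(x,r)$.

Constants $c,C$ may depend on all fixed parameters, except that $C$ in a factor $n^{C\gamma}$ or $n^{C\delta}$ does not depend on the small number $\gamma$ or $\delta$. All estimates are for sufficiently large $n$.

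### 2.2 Assumptions on DGP

The pairs $(Y_i,X_i)$, $i\le n$, are independent with density $f_0(y|x)g_0(x)$. The density $g_0$ is fixed and bounded away from zero and infinity. We assume $f_0\le L$ and put $u_0=\sqrt{f_0}$. The truth may have zeros. The loss is

$$d_h(f,f_0)^2=\int(\sqrt f-\sqrt{f_0})^2g_0\,dy\,dx .$$

For $1\le p\le2$ and $s\ge d/p$, let $\mathcal B(s,p,L)$ consist of the truths satisfying two conditions.

1. The map $x\mapsto u_0(\cdot,x)$ extends to $u:\mathbb R^d\to L^2(\mathcal Y)$ with
$$\|u\|_{L^p}+\sup_{v\neq0}|v|^{-s}\|\Delta_v^{\lfloor s\rfloor+1}u\|_{L^p}\le L,$$
where $\Delta_vu=u(\cdot+v)-u$.
2. $\|u_0-\pi_Ku_0\|\le LK^{-s}$ for all $K\ge1$.

We take $L$ large enough that $f_0=1/2$ belongs to $\mathcal B(s,p,L/2)$. Set

$$\kappa=\frac1p-\frac12,\qquad s_0=s-d\kappa,\qquad s_*=s_0+\frac{d\kappa}{d+1}.$$

Here $s_0\ge d/2$ is the order of linear approximation in $L^2$.

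### 2.3 Assumptions on the prior

List the orthonormal tensor Legendre polynomials $P_1,P_2,\dots$ on $\mathcal Y\times\mathcal X$ by nondecreasing total degree. Draw $J\ge1$ with $\Pi(J)\propto e^{-HJ}$, where $H>0$, and draw $a_1,\dots,a_J$ independently from $N(0,1)$. Define

$$F_a=\sum_{j\le J}a_jP_j,\qquad Q_a(x)=\int F_a(y,x)^2dy,\qquad f_a=F_a^2/Q_a,$$

with $f_a=0$ on the null set where $Q_a=0$. If $P_J$ has degree $m$, we say that $J$ has degree $m$. Then $J\asymp(m+1)^{d+1}$, and the first $J$ terms span all polynomials of degree below $m$.

For a set $\mathcal F_0$ of truths, the *contraction exponent* $\alpha(\mathcal F_0)$ is the supremum of those $\alpha\in(0,1/2)$ for which

$$\sup_{f_0\in\mathcal F_0}E_0\,\Pi\big(d_h(f_a,f_0)>n^{-\alpha}\mid Y^n,X^n\big)\to0 .$$

It is zero if there is no such $\alpha$.

### 2.4 Results

First let $d=1$. A *spline of size $m$* has knots $\cos\theta_j$, where $0=\theta_0\le\dots\le\theta_m=\pi$. Between consecutive knots it is a polynomial in $(y,x)$ of degree at most $m$ in $y$. Continuity is not required. Its *cost* is

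$$m\Big(m+\sum_{j=0}^m e_j\Big),\qquad e_j=\Big|\frac{m\theta_j}{\pi}-j\Big| .$$

Let $\mathcal C(\epsilon)$ be the infimum of the cost over splines $U$ that have degree at most $\log^2(1/\epsilon)$ in $x$ and satisfy $\||U|-u_0\|\le\epsilon$. Put

$$\omega(f_0)=\limsup_{\epsilon\to0}\frac{\log\mathcal C(\epsilon)}{\log(1/\epsilon)}\in[0,\infty].$$

**Theorem 1.** *Under the assumptions of Sections 2.2 and 2.3 with $d=1$, every bounded conditional density $f_0$ satisfies*

$$\alpha(\{f_0\})=\frac1{2+\omega(f_0)} .$$

**Theorem 2.** *Under the same assumptions, for $d\ge1$, $1\le p\le2$ and $s\ge d/p$,*

$$\alpha\big(\mathcal B(s,p,L)\big)=\alpha_*:=\frac{s_*}{2s_*+d+1}.$$

*Moreover, for each $\alpha>\alpha_*$ there are truths $f_{0,n}$ in the class, converging uniformly to $1/2$, for which $E_0\Pi(d_h(f_a,f_{0,n})\le n^{-\alpha}\mid Y^n,X^n)\to0$.*

**Theorem 3.** *For the classes in Theorem 2, each of the following modifications has contraction exponent at most $s_0/(2s_0+d+1)$ in $d_h$.*

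*(a) The identified model, in which $F_a=1+\sum_ja_jP_j$ uses only terms of positive degree in $y$. The terms are ordered by degree, their number is geometric on $\{0,1,\dots\}$, and the coefficients are independent standard normal.*

*(b) The joint model, in which $g_0$ is uniform and the prior of Section 2.3 is updated with the joint density $F_a^2/\|F_a\|^2$.*

The minimax exponent over $\mathcal B(s,p,L)$ is $s/(2s+d+1)$; see Section 3.3. When $d=s=p=1$, which allows bounded variation in the covariate, it equals $1/4$. The posterior attains $3/14$, and the two modifications attain at most $1/6$.

The intuition is as follows. To resolve $S$ adjacent features finer than $1/m$, the series must be of size roughly $e^{-S}$ nearby. This constrains about $S^d$ directions for each of the $m$ response frequencies, so the negative log prior probability is about $mS^{d+1}$. That cost equals the number of terms when $S=m^{d/(d+1)}$. Keeping $S$ extra wavelets per level lowers the approximation error from $m^{-s_0}$ to $m^{-s_0}S^{-\kappa}=m^{-s_*}$.

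## 3 Upper Bounds

### 3.1 The marginal likelihood

Let $Z_n=\int\prod_i(f_a/f_0)(Y_i|X_i)\,d\Pi$.

**Proposition 1.** *Let $T=T_n\to\infty$ and suppose $E_0(-\log Z_n)=o(T)$, uniformly over a set of truths. Then, uniformly over that set:*

*(i) events of prior probability at most $e^{-2T}$ have expected posterior probability tending to zero;*

*(ii) the posterior contracts at rate $\sqrt{T/n}\,\log n$.*

*Proof.* We have $E_0Z_n\le1$. Markov's inequality applied to $Z_n-1-\log Z_n\ge0$ shows that $Z_n\ge e^{-T}$ with probability tending to one. Fubini's theorem gives (i).

For (ii) we may assume $T\le n$ and, by (i), restrict to $J\le CT$. At degree $m$ we have $f_a\le\sum_{k\le m}\varphi_k^2\le(m+1)^2$. The subgraph of $\sqrt{f_a}$ is

$$\{t<0\}\cup\{F_a(y,x)^2>t^2Q_a(x)\},$$

and the second condition is quadratic in $a$. These subgraphs therefore have VC dimension at most $CT$ (Goldberg and Jerrum 1995). By Theorem 2.6.7 of van der Vaart and Wellner (1996), the $d_h$-entropy at radius $1/n$ is at most $CT\log n$.

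Hellinger tests (Ghosal, Ghosh and van der Vaart 2000, Section 7) against the part of this sieve at distance greater than $\sqrt{T/n}\log n$ thus have both errors at most $e^{-cT\log^2n}$. Together with $Z_n\ge e^{-T}$, this proves (ii). □

For $T\le n^{3/2}$ and a suitable $C$, geometric and chi-squared tail bounds give

$$\Pi(J>CT\ \text{ or }\ |a|>n)\le2e^{-3T}.\tag{1}$$

The next bound uses the invariance of $f_a$ under multiplication of $F_a$ by a positive function of $x$.

**Proposition 2.** *Let $w:\mathcal X\to(0,1]$ be continuous. Suppose polynomials $\tilde w(x)$ and $F^*(y,x)$ of degree at most $m$ satisfy*

$$w/2\le\tilde w\le2w,\qquad \big\||F^*|/w-u_0\big\|\le\epsilon\le2 .$$

*Let $G$ be the matrix of the quadratic form $\int q^2w^{-2}dx$ on polynomials $q(x)$ of degree at most $m$, in an $L^2(dx)$-orthonormal basis. Then*

$$E_0(-\log Z_n)\le C\big(n\epsilon^2+(m+1)^{d+1}\big)\log n+(m+1)\log\det G .$$

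*Proof.* Let $J$ count all terms of degree at most $m$, and let $\bar G$ be the matrix of $a\mapsto\|F_a/w\|^2$. It has $m+1$ diagonal blocks, each a compression of $G$. Since $G\ge I$, interlacing gives $\log\det\bar G\le(m+1)\log\det G$.

The coefficient vector $a^*$ of $F^*$ satisfies $|a^*|\le\|F^*/w\|\le C$. Let $\rho=N(a^*,(n\bar G)^{-1})$ and $V=F_a/w$. Then

$$2\,\mathrm{KL}(\rho,N(0,I))\le C+J\log n+\log\det\bar G,\qquad E_\rho\||V|-u_0\|^2\le2\epsilon^2+2J/n .$$

Put $\Phi(b,z)=b\log(b/z)-b+z\ge0$. The inequality $\log\int V^2dy\le\int V^2dy-1$ gives

$$\mathrm{KL}(f_0g_0,f_ag_0)\le C\int\Phi(f_0,V^2)\,dy\,dx .$$

For $t\ge1$ we have the elementary bound

$$\Phi(b,z)\le Ct(\sqrt b-\sqrt z)^2+Cb\,(\log(b/z)-t)_+ .$$

Under $\rho$, $V(y,x)$ is normal with variance

$$\sup_{\deg F\le m}\frac{F(y,x)^2/w(x)^2}{n\|F/w\|^2}\ge \frac cn,$$

as the choice $F=\tilde w$ shows. Its density is therefore at most $C\sqrt n$. Hence $E_\rho(\log(f_0/V^2)-3\log n)_+\le C/n$, and

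$$E_\rho\mathrm{KL}(f_0g_0,f_ag_0)\le C(\epsilon^2+J/n)\log n .$$

Finally, Jensen's inequality gives

$$E_0(-\log Z_n)\le-\log\Pi(J)+\mathrm{KL}(\rho,N(0,I))+nE_\rho\mathrm{KL}(f_0g_0,f_ag_0).\qquad□$$

### 3.2 The cost of localized features

**Proposition 3.** *For every $\delta>0$ there is an integer $R$ with the following property. Let $1\le m\le n$ and*

$$U(x)=U_0(x)+\sum_i\psi_i\big((x-x_i)/h_i\big),\qquad\||U|-u_0\|\le\epsilon\le1 .$$

*Here $U_0$ is a polynomial in $(y,x)$ of degree at most $m$, the sum has at most $n^2$ terms, $x_i\in\mathcal X$, and $n^{-3}\le h_i\le1$. Each $\psi_i$ is supported in the Euclidean unit ball, takes values in the range of $\pi_m$, and has $C^R$ norm at most $n^2$.*

*Suppose powers of two $1\le k_i\le20m$ can be assigned so that:*

*(a) $\{x\in\mathcal X:|x-x_i|\le h_i\}\subset B(x_i,k_i/m)$;*

*(b) for all $k$ and $x$, the count $\nu_k(x)=\#\{i:k_i=k,\ x\in B(x_i,2k/m)\}$ is at most $k\log^2n$.*

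*Then*

$$E_0(-\log Z_n)\le n^\delta\Big(n\epsilon^2+m^{d+1}+m\sum_ik_i^d\Big).$$

*Proof.* Fix a small $\gamma>0$, and set $\ell=\lceil n^\gamma\rceil$ and $R=\lceil7/\gamma\rceil$.

*Step 1: local denominators.* Let $\chi_i$ be the cutoff of Lemma A1 for $B(x_i,k_i/m)$, with $\sigma=1+\gamma$. With $c_0=1/(1+4d)$, define

$$D_i=1-\chi_i+c_0\chi_i\,(h_i^2+|x-x_i|^2),\qquad t_i=\frac{c_0\chi_ih_i}{D_i}\,(h_i,\ x-x_i)\in\mathbb R^{1+d}.$$

Then $c_0n^{-6}\le D_i\le1$ and $|t_i|\le1$. Outside $B(x_i,2k_i/m)$ we have $D_i=1$ and $t_i=0$.

Let $\zeta$ be smooth, equal to zero below $1/4$ and to one above $1/2$. Put $\Psi_i(t^0,t')=\zeta(t^0)\psi_i(t'/t^0)$. Wherever $\chi_i>0$ we have $t_i'/t_i^0=(x-x_i)/h_i$. By (a), $t_i^0\ge1/2$ whenever $|x-x_i|\le h_i$. Therefore

$$\Psi_i(t_i(x))=\psi_i((x-x_i)/h_i)\quad\text{on }\mathcal X .$$

By (P3), there is a polynomial $\tilde\Psi_i$ of degree at most $\ell$ within $n^{-4}$ of $\Psi_i$ on $[-1,1]^{d+1}$. Since $\Psi_i(0)=0$, we may take $\tilde\Psi_i(0)=0$. The norms of its coefficients sum to at most $C^\ell$. Notice that $D_i^\ell\tilde\Psi_i(t_i)$ is a homogeneous polynomial of degree $\ell$ in $(D_i,D_it_i)$.

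*Step 2: passage to polynomials.* For each of the $O(\log n)$ values of $k$, put

$$w_k=\prod_{k_i=k}D_i^\ell,\qquad W_k=w_k\sum_{k_i=k}\tilde\Psi_i(t_i).$$

Use the pointwise bracket $[\cdot]_{k/m}$ of Lemma A1. For $k_i=k$, the brackets of $D_i$ and of the components of $D_it_i$ are bounded by a constant. Outside $B(x_i,2k/m)$ they equal one and zero, respectively. Submultiplicativity and (b) give

$$[w_k]_{k/m}+[W_k]_{k/m}\le e^{C\ell k\log^2n},\qquad w_k\ge e^{-C\ell k\log^3n}.$$

Apply Lemma A1 with $t$ a large multiple of $\ell k\log^3n$. We obtain polynomials $\tilde w_k,\tilde W_k$ that differ from $w_k,W_k$ by at most $n^{-7}w_k$ at every $x$. Their degree in $x$ is at most $Ct^{1+\gamma}m/k\le mn^{4\gamma}$. Set

$$w=\prod_kw_k,\qquad\tilde w=\prod_k\tilde w_k,\qquad F^*=\tilde w\Big(U_0+\sum_k\tilde W_k/\tilde w_k\Big).$$

Both $\tilde w$ and $F^*$ are polynomials of degree at most $m_1=\lceil mn^{5\gamma}\rceil$. They satisfy $|\tilde w/w-1|\le n^{-6}$ and $\|F^*/w-U\|\le1/n$.

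*Step 3: the determinant.* Let $G$ be the matrix of Proposition 2 at degree $m_1$. With $\Lambda=\ell\log^3n$ and $\nu=\max_k\nu_k$, we have $w\ge e^{-\Lambda\nu}$.

Fix an integer $\tau\ge1$. For each $k$, cover the angular domain by a grid of cubes of side $k/m$, and mark those containing a point where $\nu_k\ge\tau$. Each ball $B(x_i,2k/m)$ meets boundedly many cubes. So at most $C\#\{i:k_i=k\}/\tau$ cubes are marked.

Consider the polynomials $q$ of degree at most $m_1$ whose $\theta$-derivatives of order below $N_k=\lceil kn^{6\gamma}\rceil$ vanish at a chosen point of every marked cube of side $k/m$, for every $k$. They form a subspace of codimension at most

$$\tau^{-1}n^{C\gamma}\sum_ik_i^d.\tag{2}$$

Suppose $\nu(x)=\nu_k(x)\ge\tau$. For $q$ in this subspace, (P1) and (b) give

$$|q(x)|\le e^{-N_k}(m_1+1)^d\|q\|_2\le e^{-\Lambda k\log^2n}\|q\|_2\le w(x)\|q\|_2 .$$

At all other points $w\ge e^{-\Lambda\tau}$. Hence $\int q^2w^{-2}\le e^{3\Lambda\tau}\|q\|_2^2$ on the subspace.

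By the min-max principle, (2) bounds the number of eigenvalues of $G$ above $e^{3\Lambda\tau}$. There are none when $\tau>n^2$, because then no cube is marked. Summing over $\tau$,

$$\log\det G\le3\Lambda\Big((m_1+1)^d+n^{C\gamma}\sum_ik_i^d\sum_{\tau\le n^2}\frac1\tau\Big)\le n^{C\gamma}\Big(m^d+\sum_ik_i^d\Big).$$

Apply Proposition 2 and take $\gamma$ small. □

### 3.3 The contraction rates

*Upper bound in Theorem 1.* Assume $\omega<\infty$ and let $\epsilon=n^{-1/(2+\omega)}$. Take a spline $U$ admissible for $\mathcal C(\epsilon)$ with cost at most $n^{\omega/(2+\omega)+\delta}$. Its size $m$ is at most $n$.

Discard the pieces shorter than $n^{-2}$. Within each remaining piece, take a smooth dyadic partition of unity refined toward the endpoints, and truncate it. This gives $O(\log n)$ cutoffs, each supported in the piece and smooth at its own scale $h_i\ge n^{-3}$. Their sum lies in $[0,1]$ and equals one at distance at least $n^{-2}$ from the endpoints.

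Multiply $U$ by these cutoffs. Since $\|u_0(\cdot,x)\|_Y=1$, the error grows by at most $\sqrt{2m}/n\le\sqrt{2/n}$. By Nikolskii's and Markov's inequalities on each piece, the rescaled products have $C^R$ norm at most $n(\log n)^C\le n^2$.

To the products on piece $j$, assign the least power of two $k\ge\pi(1+e_{j-1}+e_j)$. The piece has angular length at most $k/m$, which gives (a). It also lies within $k/m$ of the angle $\pi j/m$. So at most $3k$ pieces contribute to $\nu_k(x)$, which gives (b).

Finally, $\sum_ik_i\le C(m+\sum_je_j)\log n$. Proposition 3 yields

$$E_0(-\log Z_n)\le n^{\omega/(2+\omega)+o(1)},\tag{3}$$

and Proposition 1 gives $\alpha(\{f_0\})\ge1/(2+\omega)$. □

*Upper bound in Theorem 2.* Expand the extension $u$ in compactly supported orthonormal wavelets of sufficiently high regularity, depending on $\delta$. The standard coefficient estimate (Meyer 1992), whose proof also applies to Hilbert-valued functions, gives at level $j\ge0$

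$$\Big(\sum_\lambda\|c_{j\lambda}\|_Y^p\Big)^{1/p}\le C2^{-js_0}.$$

Only wavelets whose supports meet $\mathcal X$ matter. After the $S$ largest coefficients at level $j$ are removed, the remaining ones have $\ell^2$ norm at most $CS^{-\kappa}2^{-js_0}$.

Let $M=n^{1/(2s_*+d+1)}$ and $S=\lceil M^{d/(d+1)}\rceil$. Keep all levels with $2^j\le M$, and the $S$ largest coefficients at each level with $M<2^j\le n$. Then apply $\pi_{\lceil M\rceil}$. The error is at most

$$C\big(M^{-s}+S^{-\kappa}M^{-s_0}+n^{-s_0}\big)\le CM^{-s_*}.$$

Since $s_0\ge d/2$, the coarse part has $C^R$ norm at most $CM^R$. For $R$ large, (P3) approximates it within $1/n$ by a polynomial $U_0$ of degree at most $m=\lceil2Mn^\delta\rceil$. The fine terms have widths $h_i\le C/M$ and bounded rescaled $C^R$ norms.

Assign to every fine term the least power of two $k\ge Sn^{2\delta}$. For small $\delta$ we have $k\le m$. There are at most $k$ fine terms, so (b) holds. Condition (a) holds because

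$$k/m\ge cn^\delta M^{-1/(d+1)}\ge CM^{-1/2}.$$

Also $m\sum_ik_i^d\le mk^{d+1}\le M^{d+1}n^{C\delta}$. Proposition 3 gives, uniformly over the class,

$$E_0(-\log Z_n)\le M^{d+1}n^{o(1)}.\tag{4}$$

Proposition 1 shows that the exponent is at least $\alpha_*$. □

For the minimax comparison, take $S=M^d$ in the same approximation and keep levels up to $2^j\le M^{s/s_0}$. This shows that the class has entropy at most $CM^{d+1}\log^2M$ at radius $CM^{-s}$. The estimators of Birgé (1983) therefore attain exponent $s/(2s+d+1)$. That exponent is optimal, since the class contains a small Hölder ball of order $s$ around the uniform density.

## 4 Lower Bounds

### 4.1 The probability of a small denominator

**Proposition 4.** *Fix $0<\gamma<1$. Let $J$ have degree $m\le n$, and let $\log n\le k\le4m$. Let $K_1,\dots,K_N\subset\mathcal X$ be Euclidean cubes of side $n^{-3}$, at mutual angular distance at least $kn^\gamma/m$. Then*

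$$\Pi\Big(Q_a\le n^{-\gamma k}\text{ on }\bigcup_lK_l\ \Big|\ J\Big)\le\exp(-cNmk^{d+1}\log n).$$

*Proof.* We first find bounded polynomials $\tilde\chi_l$ of degree at most $m/4$ that are within $n^{-k}$ of one on $K_l$ and within $n^{-k}$ of zero on the other cubes. If $N=1$, take the constant one. Otherwise apply Lemma A1 with $r=kn^\gamma/(4m)$, $\sigma=1+\gamma/2$ and $t=2k\log n$. The resulting degree is $Ct^\sigma/r\le m/4$.

For a small $c_1>0$, let $\mathcal V$ consist of the sums $v=\sum_l\tilde\chi_lq_l$, where $q_l$ has degree at most $m/4$ in $y$ and at most $c_1k$ in $x$. This space lies in the span of the first $J$ terms.

Let $A=\max_l\sup_{\mathcal X}\|q_l\|_Y$, and note that $N\le(Cn)^d$. For the maximizing $l$, (P2) gives

$$\sup_{K_l}\|v\|_Y\ge(n^{-Cc_1k}-Nn^{-k})A\ge\tfrac12n^{-Cc_1k}A .$$

Thus $(q_l)\mapsto v$ is injective, and $\dim\mathcal V\ge cNmk^d$. Also $\|v\|\le CNA$.

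Suppose two series in the event differ by $v\in\mathcal V$. Then $\|v\|_Y\le2n^{-\gamma k/2}$ on every $K_l$. For $c_1$ small, the preceding bounds imply $\|v\|\le n^{-\gamma k/4}$.

Conditionally on its component orthogonal to $\mathcal V$, the series is standard Gaussian in $\mathcal V$. It falls in a set of that diameter with probability at most $(n^{-\gamma k/4})^{\dim\mathcal V}$. □

### 4.2 One covariate

**Proposition 5.** *Let $d=1$, $0<\gamma<1$, and $T\to\infty$ with $T\le n^{3/2}$. Outside an event of prior probability at most $e^{-2T}$, there is a spline $U$ of cost at most $Tn^{3\gamma}$ and degree at most $C\log n$ in $x$ such that*

$$\|U-F_a/\sqrt{Q_a}\|\le Cn^{-1/2}.$$

*Proof.* By (1), we may assume that $|a|\le n$ and that the degree satisfies $m^2\le CT$.

*Step 1: a partition.* Let $k_0$ and $m'$ be the least powers of two that are at least $\log n$ and $\max(m,\log n)$, respectively. Consider the intervals of $\mathcal X$ corresponding to dyadic subintervals of $[0,\pi]$ of length $\pi k/m'$, where $k_0\le k\le m'$. Call $k$ the size of the interval, and call the interval *deep* if $Q_a\le n^{-\gamma k}$ throughout it.

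Partition $\mathcal X$ into the maximal deep intervals and the remaining intervals of size $k_0$. We claim that, outside prior probability $e^{-3T}$, their sizes satisfy

$$m'\sum_Ik_I^2\le CTn^{2\gamma}\log n.\tag{5}$$

This is immediate if $m<\log n$. Otherwise $m'\le2m$, and intervals of size $k_0$ contribute at most $CT\log n$.

Suppose that for some $k$ there are more than $Tn^{2\gamma}/(mk^2)$ deep intervals of size $k$. Select every $(\lceil n^\gamma\rceil+1)$-th one, starting with the first. This gives $N\ge1$ intervals separated by $kn^\gamma/m$, with $Nmk^2\ge Tn^\gamma/3$. Each has Euclidean length at least $n^{-3}$. There are at most $(2m)^N$ such selections. Proposition 4 and a union bound over the selections, $N$ and $k$ prove the claim.

*Step 2: local reduction of the degree.* Let $I\ne\mathcal X$ be an interval of the partition, of size $k$. Its parent is not deep, so it contains a point $x^*$ with $Q_a(x^*)>n^{-2\gamma k}$. Let $\lambda$ be the parent's Euclidean length.

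By (P1), (P4) and $k\ge\log n$, both $\|F_a(\cdot,z)\|_Y$ and $|Q_a(z)|$ are at most $e^{Ck}$ on the complex disc $|z-x^*|\le6\lambda$. Apply (P5) to $Q_a/Q_a(x^*)$ with $\eta=1/n$. It gives

$$Q_a\ge e^{-Ck\log^2n}$$

on $I$, outside a set of length at most $8\lambda/n$.

By Cauchy's estimates, a Taylor polynomial $\hat F$ of $F_a$ at $x^*$, of degree $O(k\log^2n)$, satisfies $\|\hat F-F_a\|_Y\le\sqrt{Q_a}/n$ off that set. The normalized versions of $\hat F$ and $F_a$ then differ by at most $2/n$. If $I=\mathcal X$, simply take $\hat F=F_a$.

Lemma A2 approximates $\hat F/\|\hat F\|_Y$ on $I$ with $O(k\log^3n)$ polynomial pieces. All the exceptional sets together have length $O(1/n)$, and the normalized functions and their approximations have $Y$-norm at most two. The resulting $U$ has the required error.

*Step 3: the cost.* Let $b=\lceil\log^4n\rceil$, and add knots so that each $I$ has exactly $bk_I$ pieces. The spline now has size $bm'$. The endpoints of each $I$ have displacement $e_j=0$, and the knots inside it have $e_j\le bk_I$. By (5), the cost is at most

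$$bm'\Big(bm'+b^2\sum_Ik_I^2\Big)\le Tn^{3\gamma}.\qquad□$$

*Lower bound in Theorem 1.* Suppose the posterior contracts at rate $n^{-\alpha}$ for some $\alpha\in(0,1/2)$. If $\omega<\infty$, take $T=n^{\omega/(2+\omega)+\gamma}$, with $\gamma$ small. Proposition 1 applies by (3). Hence, for every large $n$, some $a$ outside the exceptional event of Proposition 5 satisfies $d_h(f_a,f_0)\le n^{-\alpha}$. Its spline satisfies $\||U|-u_0\|\le Cn^{-\alpha}$.

Given a small $\epsilon$, take the least $n$ with $Cn^{-\alpha}\le\epsilon$. The spline is admissible for $\mathcal C(\epsilon)$, so $\mathcal C(\epsilon)\le Tn^{3\gamma}$. Therefore

$$\alpha\omega\le\frac{\omega}{2+\omega}+4\gamma .$$

For $\omega>0$, letting $\gamma\to0$ gives $\alpha\le1/(2+\omega)$. For $\omega=0$ there is nothing to prove.

If $\omega=\infty$, apply Proposition 2 with $m=0$, $w=1$ and $F^*=0$. It gives $E_0(-\log Z_n)\le Cn\log n$, so we may take $T=n^{3/2}$. The same argument would make $\omega$ finite. Thus no positive $\alpha$ is possible. □

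### 4.3 Several covariates

We use truths of the form

$$u_0(y,x)=\cos\vartheta(x)\,\varphi_0(y)+\sin\vartheta(x)\,\varphi_1(y).\tag{6}$$

For small $\vartheta$ this function is positive. Its square is a conditional density with mean $\bar y_0=\sin(2\vartheta)/\sqrt3$.

A *tube* with parameters $(S,h)$ is a row of $S$ adjacent cubes of side $h$ in $[-\frac12,\frac12]^d$, parallel to the first axis, with centers $x_1,\dots,x_S$. Fix a smooth $0\le\phi\le1$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. On a tube, set

$$\vartheta(x)=b\sum_{i=1}^S(-1)^i\phi\Big(\frac{x-x_i}h\Big),\qquad b=n^{-\gamma}h^{s-d/p}S^{-1/p}.$$

Notice that $b\le n^{-\gamma}$. The $L^2$ norm of this perturbation is of order

$$v=b(Sh^d)^{1/2}=n^{-\gamma}h^{s_0}S^{-\kappa}.\tag{7}$$

One tube's contribution to $u_0-\varphi_0$ has derivatives of order $j\ge0$ with $L^p$ norm at most $Cn^{-\gamma}h^{s-j}$. Its Besov norm is thus $O(n^{-\gamma})$. A truth with $O(\log n)$ disjoint tubes, and $\vartheta=0$ elsewhere, belongs to $\mathcal B(s,p,L)$ and tends uniformly to $1/2$.

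**Proposition 6.** *Suppose the truth (6) contains a tube with $S\ge\log n$ and $h\ge n^{-3}$. Let $F\ne0$ be a polynomial of degree at most $m\le n$, where $mh\le n^{-3\gamma}$, and put $Q=\int F^2dy$. If $d_h(F^2/Q,f_0)\le v/\log n$, then*

$$S\le4m\qquad\text{and}\qquad Q\le n^{-\gamma S-2}\|F\|^2\ \text{ on the tube}.$$

*Proof.* Normalize so that $\|F\|=1$, and put $A(x)=\int yF^2dy$. By (P1), $|A|\le Q\le n^C$ on $\mathcal X$. Call $x$ *good* if $Q(x)>0$ and $|A/Q-\bar y_0|\le b/2$. Since

$$|A/Q-\bar y_0|\le2\big\||F|/\sqrt Q-u_0\big\|_Y,$$

the remaining points have measure at most $CSh^d/\log^2n$.

On the central cube of side $h/2$ around $x_i$ we have $(-1)^i\bar y_0\ge b$. Consider the lines parallel to the first axis through these central cubes. On at least half of them, by measure, good points occupy nine tenths of the length lying in the central cubes.

On such a line, at most $S/10$ central cubes contain no good point. So $A$ changes sign at least $S/2$ times along a segment of angular length at most $2Sh$. Since $A$ has degree at most $2m$, we get $S\le4m$. By (P1), on that segment

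$$|A|\le n^C(Cmh)^{S/2}.$$

At good points of the central cubes, $Q\le2|A|/b$, and $b\ge n^{-C}$. Hence $Q\le n^{-4\gamma S/3}$ on a fixed fraction of the tube.

In angular coordinates the tube is a box with sides at most $2Sh$, and the change of coordinates has bounded distortion. By (P1), a Taylor polynomial of degree below $S$ approximates $Q$ on this box within $n^C(Cmh)^S\le n^{-2\gamma S}$. Applying (P2) to that polynomial gives $Q\le C^Sn^{-4\gamma S/3}\le n^{-\gamma S-2}$ throughout the tube. □

*Lower bound in Theorem 2.* Fix $\alpha>\alpha_*$ and a small $\gamma$. Put $M=n^{1/(2s_*+d+1)}$ and $T=M^{d+1}n^\gamma$. By (1), (4) and Proposition 1, it suffices to consider degrees $m\le Mn^\gamma$ and coefficients with $|a|\le n$.

Let $\mu_0=M^{(d+1)/(d+2)}$. For each $\mu=2^j\mu_0\le2Mn^\gamma$, $j\ge0$, include a tube with

$$h_\mu=n^{-3\gamma}/\mu,\qquad S_\mu=\lceil n^\gamma M\mu^{-1/(d+1)}\rceil .$$

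There are $O(\log n)$ tubes, each of length at most $2n^{-2\gamma}$, so they can be placed disjointly. Since $s_0\ge\kappa/(d+1)$, formula (7) gives

$$v_\mu\ge n^{-C\gamma}M^{-\kappa}\mu^{-s_0+\kappa/(d+1)}\ge n^{-C\gamma}M^{-s_*}\ge n^{-\alpha}\log n$$

when $\gamma$ is small enough.

Suppose $d_h(f_a,f_0)\le n^{-\alpha}$. Then $m\le\mu_0$ is impossible by Proposition 6, because $S_{\mu_0}\ge n^\gamma\mu_0>4m$.

Otherwise choose $\mu$ with $\mu/2<m\le\mu$. Proposition 6 gives $S_\mu\le4m$ and $Q_a\le n^{-\gamma S_\mu}$ on that tube. By Proposition 4 with $N=1$, the prior probability of this event given $J$ is at most

$$\exp(-cmS_\mu^{d+1})\le\exp(-cM^{d+1}n^{2\gamma})\le e^{-2T}.$$

Average over $J$ and apply Proposition 1(i). □

*Proof of Theorem 3.* Now put $M=n^{1/(2s_0+d+1)}$, and use one tube with $S=\lceil\log n\rceil$ and $h=n^{-3\gamma}/M$. Then

$$n^{-C\gamma}M^{-s_0}\le v\le n^{-\gamma}M^{-s_0}.$$

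In both models the uniform density has fixed positive prior probability, and its Kullback–Leibler divergence from the truth is $O(v^2)$. So the corresponding marginal likelihood ratio satisfies $E_0(-\log Z_n)\le C+Cnv^2$.

Take $T=nv^2\log n$, which tends to infinity for small $\gamma$ and is $o(M^{d+1})$. Proposition 1(i) holds for both models with the same proof. The posterior therefore concentrates on degrees at most $M$ and on $|a|\le n$. On that event, $d_h(f_a,f_0)\le v/\log n$ forces

$$Q_a\le n^{-\gamma S-2}\|F_a\|^2\quad\text{on the tube}.\tag{8}$$

In model (a), $Q_a\ge2$ and $\|F_a\|^2\le2n^2$, so (8) is impossible.

In model (b), (8) says that the fitted covariate density is $o(1)$ on the tube. The squared joint Hellinger distance is then at least $cSh^d=cv^2/b^2\ge cv^2n^{2\gamma}$. The proof of Proposition 1(ii), with $\|F_a\|^2$ in place of $Q_a$ and (P1) for the envelope, gives joint contraction at rate $v\log^2n$. So (8) has vanishing posterior probability.

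In both cases the posterior mass within $v/\log n$ of the truth tends to zero. Let $\gamma\to0$. □

## 5 Conclusions

Normalizing a squared polynomial separately at each covariate value changes the rate at which the posterior learns. With one covariate, the exponent at each bounded truth is determined by a spline approximation problem with a charge for moving knots. Over the Besov classes considered, the normalization recovers the fraction $1/(d+1)$ of the smoothness lost by linear approximation. The unidentified terms are needed for this gain.

The results concern Gaussian coefficients and terms added in order of degree. Priors on arbitrary subsets of terms, the exact subpolynomial factors, and a version of Theorem 1 for several covariates remain open.

## Appendix

### Useful results

Facts (P1)–(P4) also hold for Hilbert-valued functions, by testing against unit vectors and using linear approximation operators.

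**(P1) Nikolskii and Bernstein inequalities.** If $q$ has degree at most $m$ on $\mathcal X$, then $\|q\|_\infty\le(m+1)^d\|q\|_2$. The derivatives of order $j$ of $q(\cos\theta)$ are bounded by $m^j\|q\|_\infty$. Hence, on $B(x,r)$, its Taylor polynomial in $\theta$ of degree below $N$ has error at most

$$(edmr/N)^N\|q\|_\infty .$$

By the Lagrange remainder formula, the same quantity bounds $|q|$ on an axis-parallel segment of angular length $r$ containing $N$ zeros.

**(P2) Remez inequality** (Brudnyi and Ganzburg 1973). Let $E$ be a measurable subset of a convex body $K\subset\mathbb R^d$. If $q$ has degree at most $N$, then $\sup_K|q|\le(4d|K|/|E|)^N\sup_E|q|$.

**(P3) Jackson's theorem.** A $C^R$ function $\Psi$ on a fixed cube is within $C\ell^{-R}\|\Psi\|_{C^R}$ of a polynomial of degree at most $\ell$. The norms of the monomial coefficients of such a polynomial sum to at most $C^\ell$ times its supremum norm.

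**(P4) Complex growth.** Let $I\subset[-1,1]$ have angular length $r$ and Euclidean length $\lambda$, and let $x^*=\cos\theta^*\in I$. If $q$ has degree at most $m$, then $|q(z)|\le e^{Cmr}\|q\|_\infty$ for $|z-x^*|\le6\lambda$.

Indeed, for $z=\cos(\theta+it)$ we have $|q(z)|\le e^{m|t|}\|q\|_\infty$. The product formula for a difference of cosines gives

$$c|t|(|t|+\sin\theta^*)\le|z-x^*|\le6r(r+\sin\theta^*),$$

so $|t|\le Cr$.

**(P5) Minimum modulus theorem** (Levin 1964, Chapter I, Theorem 11). Let $g$ be holomorphic on $|z|\le2e\lambda$, with $g(0)=1$ and $|g|\le A$. For $0<\eta<1$,

$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log A$$

on $|z|\le\lambda$, outside discs whose radii sum to at most $4\eta\lambda$.

### Smooth cutoffs

Fix $\sigma>1$. For a scalar or Hilbert-valued $g$ on $\mathcal X$ such that $g(\cos\theta)$ is smooth, define pointwise

$$[g]_r=\sum_\beta\frac{(c_\sigma r)^{|\beta|}}{(\beta!)^\sigma}\,\big|\partial_\theta^\beta g(\cos\theta)\big|,$$

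where $c_\sigma>0$ is small. Leibniz's rule gives $[g_1g_2]_r\le[g_1]_r[g_2]_r$ when one factor is scalar. The coordinate functions have bounded brackets for $r\le20$.

**Lemma A1.** *Let $1/n\le r\le20$.*

*(i) For each $x_0\in\mathcal X$ there is $0\le\chi\le1$, equal to one on $B(x_0,r)$ and to zero outside $B(x_0,2r)$, with $[\chi]_r\le C$.*

*(ii) If $[g]_r\le A$ everywhere and $t\ge\log n$, then $g$ is uniformly within $Ae^{-t}$ of a polynomial in $x$ of degree at most $Ct^\sigma/r$, with coefficients in the closed span of the values of $g$.*

*Proof.* Take an even Gevrey probability density supported in $[-\frac12,\frac12]$, whose $j$th derivative has $L^1$ norm at most $C^{j+1}(j!)^\sigma$. Scale its $d$-fold product by $r$, and convolve it with the indicator of $\{\theta\in\mathbb R^d:\cos\theta\in B(x_0,3r/2)\}$. This proves (i).

For (ii), integration by parts bounds the Fourier coefficient of $g(\cos\theta)$ at frequency $\xi$ by $A(j!)^\sigma(c_\sigma r|\xi|_\infty)^{-j}$, for every $j$. Optimizing over $j$ gives $CA\exp(-c(r|\xi|)^{1/\sigma})$. Truncate the series at $Ct^\sigma/r$ and sum the tail, using $r^{-d}\le e^{dt}$. The partial sum is even in each coordinate, so it is a polynomial in $x$. □

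### From normalized polynomials to splines

**Lemma A2.** *Let $F\ne0$ be a polynomial in one variable, of degree at most $N$, where $N\ge1$, with values in a finite-dimensional real Hilbert space. There is a piecewise polynomial $U$ on $[-1,1]$, with values in the same space and $O(N\log n)$ pieces of degree $O(\log n)$, such that $|U|\le2$ and*

$$\big|U-F/|F|\big|\le1/n$$

*outside a set of length at most $4Nn^{-3}$. The constants are absolute.*

*Proof.* Let $z_j$ be the complex zeros of the polynomial $Q$ that equals $|F|^2$ on $\mathbb R$. There are at most $2N$. Factor $Q=|q|^2$ on $\mathbb R$, with $q$ having no zeros in the open upper half-plane. The rational function $F/q$ has norm one on $\mathbb R$ and is bounded at infinity. By the maximum principle, $|F(z)|\le|q(z)|$ in the upper half-plane. Also $|F(\bar z)|=|F(z)|$.

Put

$$\nu(x)=1+\sum_j\big(|x-z_j|+n^{-3}\big)^{-1}.$$

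Suppose $x$ is at distance at least $n^{-3}$ from every zero. On the disc $|z-x|\le1/(4\nu(x))$ we have $\sum_j|z-x|/|x-z_j|\le1/2$. Hence $|Q(z)|\ge Q(x)/2$ and $|q(z)|\le\sqrt e\,|q(x)|$ there. So $F/\sqrt Q$ is holomorphic on this disc and bounded by an absolute constant.

Cut $[-1,1]$ into $O(N\log n)$ intervals on each of which $\int\nu\le1/16$. Since $|\nu'|\le\nu^2$, each interval has length at most $1/(8\nu(x))$ for every $x$ in it.

If an interval contains a point $x$ as above, let $U$ be the Taylor polynomial of $F/\sqrt Q$ at $x$ of degree $C\log n$. Its error is at most $1/n$. On the other intervals set $U=0$. These lie within $n^{-3}$ of the zeros, so their total length is at most $4Nn^{-3}$. □
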